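\documentclass[11pt,a4paper]{article}

\usepackage[comma]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[utf8]{inputenc}

\newcommand{\D}{\mathsf{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bs}{{\boldsymbol s}}
\newcommand{\bt}{{\boldsymbol t}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bz}{{\boldsymbol z}}
\newcommand{\bX}{{\boldsymbol X}}
\newcommand{\bY}{{\boldsymbol Y}}
\newcommand{\bzero}{{\boldsymbol 0}}
\newcommand{\bone}{{\boldsymbol 1}}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Bias and variance of the logarithm transformation kernel density
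estimator: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Positive, heavy tailed data are often smoothed on the logarithmic scale.
The main theorem of B\'eranger, Duong, Perkins-Kirkpatrick and Sisson
gives the pointwise bias and variance of the resulting kernel density
estimator, in any dimension and for an unconstrained bandwidth matrix.
Its proof is a long calculation with matrix differentials. In this
article we replace that calculation by a one-line scalar identity, and
obtain a short, self-contained proof which includes the remainder
estimates. The identity also shows that the stated bias is incorrect in
two or more dimensions, as an exact log-normal example confirms. Under
the original conditions, we recover the stated leading terms of the
variance and of the univariate bias, and establish the correct
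multivariate bias.
\end{abstract}

\section{Introduction}

A kernel density estimator with a fixed bandwidth is poorly suited to
positive data with a long upper tail. It places mass outside the support,
and it turns isolated large observations into modes. A familiar remedy is
to smooth the logarithms of the data and then return to the original
scale \citep[e.g.][]{silverman1986,wand1991}. \citet{beranger2016} base
their exploratory analysis of moderate extremes on a $d$-variate
estimator of this kind, and support it with expansions of its bias and
variance.\footnote{Statements attributed to this work refer to the arXiv
version dated 8 December 2017. We have not compared them with the journal
version \citep{beranger2019}.}

For univariate data ($d=1$) these expansions are well established. They
are given by \citet{charpentier2015} and
\citet[Proposition~1]{jones2018}, and for a general transformation by
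\citet[Section~3.1]{geenens2016}. The usual derivation quotes the
expansions for an ordinary kernel estimator, and then differentiates the
density of the transformed variable twice, term by term.

For multivariate data ($d>1$), \citet{igarashi2016} studies a related
estimator with weighted log-normal kernels. The only derivation known to
us for a general kernel and bandwidth matrix is that of
\citet[Theorem~1]{beranger2016}. It follows the univariate route, with
two rounds of matrix differentials which are reduced by vectorisation and
Kronecker product identities. One of these differentials is wrong when
$d>1$, and so is the resulting bias. The theorem therefore cannot be
proved exactly as printed. We prove its corrected form, for the same
densities, kernels and bandwidths.

The simplification is to keep the Jacobian outside the derivatives.
Differentiating a density in its $j$-th coordinate on the logarithmic
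scale corresponds to the operation $g\mapsto\partial(x_jg)/\partial x_j$
on the original scale. Applying this rule twice gives every entry of the
required Hessian, with no matrix calculus and no more work for general
$d$ than for $d=1$.

The ingredients are classical. The use of Taylor expansion and dominated
convergence for kernel estimators is standard
\citep{rosenblatt1956,parzen1962,wand1995}, and the rule above is the
ordinary change of variables for a derivative of a density. A univariate
bias in the same nested form appears for the diffusion estimator of
\citet[Theorem~1]{botev2010}. Our contribution is to use this form to
shorten and correct the multivariate result.

Section~\ref{sec:main} defines the estimator and states the theorem.
Section~\ref{sec:examples} gives examples which show why the original
statement has to be amended, and Section~\ref{sec:discussion} discusses
other transformations. The Appendix contains the conditions and the
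complete proof, which does not depend on the examples.

\section{Kernel estimators on the logarithmic scale}
\label{sec:main}

\subsection{Transformation density estimation}

Let $\bX_1,\dots,\bX_n$ be independent copies of a random vector $\bX$
with density $f_\bX$ on $(0,\infty)^d$. Write
$\bt(\bx)=(\log x_1,\dots,\log x_d)^\top$ and $\pi(\bx)=x_1\cdots x_d$.
The density of $\bY=\bt(\bX)$ at $\by=\bt(\bx)$ is
\begin{equation}
\label{eq:change}
f_\bY(\by)=\pi(\bx)f_\bX(\bx).
\end{equation}
For a kernel $K$ and a bandwidth matrix $\bH=(H_{jk})$, put
$K_\bH(\bz)=|\bH|^{-1/2}K(\bH^{-1/2}\bz)$. The logarithm transformation
kernel estimator is
$$
\hat f_\bX(\bx;\bH)
=\frac{1}{n\,\pi(\bx)}\sum_{i=1}^n K_\bH\big(\bt(\bx)-\bt(\bX_i)\big).
$$

We write $m_2(K)=\int w_1^2K(\bw)\dd\bw$ and $R(K)=\int K(\bw)^2\dd\bw$,
where integrals are over $\R^d$. The gradient and Hessian of $f$ are
$\D f$ and $\D^2f$, the vector of ones is $\bone$, and $\Diag(\bx)$ is
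the diagonal matrix with entries $x_1,\dots,x_d$. Finally, with
$\partial_j=\partial/\partial x_j$, define
$$
L_jg=\partial_j(x_jg)=g+x_j\partial_jg,\qquad j=1,\dots,d.
$$

\subsection{Density estimator performance}

\begin{theorem}
\label{thm:main}
Assume conditions (A1)--(A3) of the Appendix, and fix
$\bx\in(0,\infty)^d$. As $n\to\infty$,
\begin{align}
\Bias\{\hat f_\bX(\bx;\bH)\}
&=\tfrac12m_2(K)\,B(\bx;\bH)+o(\tr\bH),\label{eq:bias}\\
\Var\{\hat f_\bX(\bx;\bH)\}
&=n^{-1}|\bH|^{-1/2}\big\{R(K)\pi(\bx)^{-1}f_\bX(\bx)+o(1)\big\},
\label{eq:var}
\end{align}
where
\begin{align}
B(\bx;\bH)&=\sum_{j,k=1}^d H_{jk}\,L_jL_kf_\bX(\bx)\label{eq:B}\\
&=f_\bX(\bx)\,\bone^\top\bH\bone
 +2\,\bone^\top\bH\Diag(\bx)\D f_\bX(\bx)\nonumber\\
&\quad+\tr\big(\bH\Diag(\bx)\Diag(\D f_\bX(\bx))\big)
 +\tr\big(\bH\Diag(\bx)\D^2f_\bX(\bx)\Diag(\bx)\big).\label{eq:Bmatrix}
\end{align}
In place of (A1), it suffices that $f_\bY$ is bounded, and twice
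continuously differentiable near $\bt(\bx)$.
\end{theorem}

The proof is given in the Appendix. Data supported on
$(u_1,\infty)\times\cdots\times(u_d,\infty)$ are covered by a
translation.

Theorem~\ref{thm:main} differs in two ways from Theorem~1 of
\citet{beranger2016}. The first is minor: they write each error as a
factor $\{1+o(1)\}$ on the leading term. That form follows from
\eqref{eq:var} when $f_\bX(\bx)>0$, and from \eqref{eq:bias} when
$B(\bx;\bH)/\tr\bH$ is bounded away from zero. It can fail when the
leading term vanishes (Section~\ref{sec:univ}).

The second is substantive. In place of the first two terms of
\eqref{eq:Bmatrix}, they have
\begin{equation}
\label{eq:printed}
\pi(\bx)^{-1}f_\bX(\bx)\tr\big(\bH\Diag(\bx)\big)
+2\pi(\bx)^{-1}\tr\big(\bH\bx\D f_\bX(\bx)^\top\Diag(\bx)\big).
\end{equation}
Their proof takes the gradient of $e^{y_1+\cdots+y_d}$ to be
$(e^{y_1},\dots,e^{y_d})^\top$, whereas it is $e^{y_1+\cdots+y_d}\bone$.
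These are the same function only when $d=1$. Section~\ref{sec:mult} gives
a counterexample to their bias formula for every $d\ge2$.

When $d=1$ and $\bH=h^2$, both versions give the known expression
$$
B(x;h^2)=h^2\{f_X(x)+3xf_X'(x)+x^2f_X''(x)\}.
$$
When $d=2$, abbreviating $f_\bX(\bx)$ to $f$, we obtain
\begin{align*}
B(\bx;\bH)&=H_{11}(f+3x_1\partial_1f+x_1^2\partial_1^2f)
 +H_{22}(f+3x_2\partial_2f+x_2^2\partial_2^2f)\\
&\quad+2H_{12}(f+x_1\partial_1f+x_2\partial_2f
 +x_1x_2\partial_1\partial_2f),
\end{align*}
that is, one univariate term for each coordinate and an interaction term.

The correction matters near the boundary. Suppose that $f_\bX$ has a
finite limit $f_\bX(\bzero)>0$ at the origin, with bounded first and
second derivatives nearby. Then
$B(\bx;\bH)\to f_\bX(\bzero)\bone^\top\bH\bone$ as $\bx\to\bzero$. The
leading bias thus stays bounded in every dimension, and the divergence
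which \citet{beranger2016} infer from \eqref{eq:printed} for $d=2$ does
not occur. Their order $O(n^{-1}|\bH|^{-1/2}+\tr^2\bH)$ for the mean
squared error at a fixed point is unaffected.

\section{Examples}
\label{sec:examples}

Throughout this section $\bH=h^2\bI_d$ with $h=h_n=n^{-1/(d+4)}$, so that
(A3) holds. In Sections~\ref{sec:univ} and~\ref{sec:mult}, $K$ is the
standard normal density, so (A2) holds with $m_2(K)=1$. Condition (A1)
also holds there, because each second partial derivative of $f_\bY$ is a
product of univariate polynomials and univariate normal densities.

\subsection{Exact calculations -- univariate}
\label{sec:univ}

Let $f_Y=\phi$, the standard normal density, and let $x=e$. Then
$B(x;h^2)=h^2e^{-1}\phi''(1)=0$. Since $K_\bH*f_Y$ is the $N(0,1+h^2)$
density, the exact bias is $e^{-1}\{v\phi(v)-\phi(1)\}$ with
$v=(1+h^2)^{-1/2}$. This is strictly negative, as $v\phi(v)$ has its
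unique maximum at $v=1$. Similarly, if $f_Y(y)=y^2\phi(y)$ and $x=1$,
then $f_X(x)=0$ although the estimator has positive variance. So neither
remainder in Theorem~\ref{thm:main} can always be written as a factor
$\{1+o(1)\}$.

\subsection{Exact calculations -- multivariate}
\label{sec:mult}

Let $c>0$, $\bY\sim N((\log c)\bone,\bI_d)$ and $\bx=c\bone$. Convolution
with $K_\bH$ multiplies the covariance matrix by $1+h^2$, and $\bt(\bx)$
is the mean of $\bY$. Hence
\begin{equation}
\label{eq:exact}
\Bias\{\hat f_\bX(\bx;\bH)\}=\{(1+h^2)^{-d/2}-1\}f_\bX(\bx)
=-\tfrac12dh^2f_\bX(\bx)+O(h^4).
\end{equation}
At this point $x_j\partial_jf_\bX=-f_\bX$ and
$x_j^2\partial_j^2f_\bX=f_\bX$, so the last two terms of
\eqref{eq:Bmatrix} cancel. The first two sum to $-dh^2f_\bX(\bx)$, in
agreement with \eqref{eq:exact}. In contrast, \eqref{eq:printed} equals
$-c^{1-d}dh^2f_\bX(\bx)$. The ratio of the true bias to the originally
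stated leading term therefore tends to $c^{d-1}$, which can be any
positive number when $d\ge2$.

\subsection{The monotonicity condition}
\label{sec:mono}

Condition (A1) uses one threshold $M$ for all lines parallel to the
coordinate axes. If the threshold could depend on the line, then even the
order of the variance would be wrong in general. To see this, take
$d\ge5$ and a smooth radial density $\psi$ supported in
$\|\bz\|\le\frac12$, and set
\begin{align*}
f_\bY(\by)&\propto\sum_{k\ge1}k^5\psi\big(2^k(\by-k\bone)\big),\\
K(\bw)&\propto e^{-\|\bw\|^2}+\sum_{k\ge1}k^{-2}(2^kh_k)^{d/2}
 \sum_{\bs\in\{-1,1\}^d}\psi\big(2^k(h_k\bw-k\bs)\big).
\end{align*}
The density $f_\bY$ is smooth, and has compact support on each such line.
It is square integrable, as are its second derivatives, since
$\sum_k k^{10}2^{(4-d)k}<\infty$. The kernel satisfies (A2): its $k$-th
term has $L_2$ norm $O(k^{-2})$ and geometrically small mass and second
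moment, and it is invariant under permutations and sign changes of the
coordinates.

Now apply Equation~\eqref{eq:moments} below at $\bx=\bone$. The terms
with $k=n$ and $\bs=-\bone$ show that $h^d\E\xi^2$ is at least a positive
multiple of $n$, while $h^d(\E\xi)^2\le R(K)\int f_\bY^2$ by the
Cauchy--Schwarz inequality. Thus
$nh^d\Var\{\hat f_\bX(\bone;\bH)\}\to\infty$.

\section{Discussion}
\label{sec:discussion}

The bias of the transformation estimator is that of an ordinary kernel
estimator, with each $\partial_j$ replaced by $L_j$. This description is
not special to the logarithm. Suppose that $y_j=t_j(x_j)$, where $t_j$ is
a three times continuously differentiable bijection from an open interval
onto $\R$ with non-vanishing derivative. Put $a_j=1/t_j'(x_j)$, and
redefine
$$
\pi(\bx)=|a_1\cdots a_d|,\qquad L_jg=\partial_j(a_jg).
$$
Then \eqref{eq:change} still holds, $\partial/\partial y_j=a_j\partial_j$,
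and $\pi/a_j$ is free of $x_j$. The proof uses nothing else about $\bt$
to reach \eqref{eq:bias}--\eqref{eq:B}, so these equations remain valid.
This covers the probit and logit transformations, and extends
Equations~(3.3) and~(3.6) of \citet{geenens2016} to several dimensions.

Like the original expansions, these are pointwise results. They do not
describe estimation points which move towards the boundary or into the
tail as $n$ grows.

\section*{Appendix -- Proofs}

We use the conditions of \citet{beranger2016}, in the following form.

\begin{enumerate}[label=(A\arabic*)]
\item The density $f_\bY$ is twice continuously differentiable, and its
second partial derivatives are square integrable and ultimately monotone.
\item The kernel $K$ is a square integrable probability density, with
$K(-\bw)=K(\bw)$ and $\int\bw\bw^\top K(\bw)\dd\bw=m_2(K)\bI_d$, where
$m_2(K)<\infty$.
\item The matrices $\bH=\bH(n)$ are symmetric and positive definite, with
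$\bH\to\bzero$ and $n^{-1}|\bH|^{-1/2}\to0$.
\end{enumerate}

That paper does not define `ultimately monotone'. For a function on $\R$
it means monotone on $(-\infty,-M]$ and on $[M,\infty)$ for some $M>0$
\citep[Section~2.5]{wand1995}. We apply this definition in each
coordinate, with the other coordinates fixed and with a common $M$ (see
Section~\ref{sec:mono}). Apart from smoothness, (A1) is needed only for
the next lemma, which can be skipped if $f_\bY$ is known to be bounded.

\begin{lemma}
\label{lem:bounded}
Under (A1), the density $f_\bY$ is bounded.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bounded}]
Let $g$ be a second partial derivative of $f_\bY$. By Fubini's theorem,
$g$ is square integrable on almost every line parallel to the $j$-th
axis. On such a line, monotonicity forces $|g|$ to decrease to zero as
$y_j$ moves outwards from $\pm M$. By continuity, $|g|$ is non-increasing
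outwards from $\pm M$ on every line parallel to that axis. Moving the
coordinates into $[-M,M]$ one at a time, we see that $|g|$ is bounded by
its maximum on $[-M,M]^d$. Taylor's theorem now gives a constant $C$ such
that
$$
2f_\bY(\by)\le f_\bY(\by+\bz)+f_\bY(\by-\bz)+C
\qquad\text{for all }\by\in\R^d,\ \bz\in[0,1]^d.
$$
Integrating over $\bz\in[0,1]^d$ yields $2f_\bY(\by)\le2+C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\by=\bt(\bx)$. The estimator is the mean of $n$ independent copies
of $\xi=\pi(\bx)^{-1}K_\bH(\by-\bY)$, and a linear substitution gives
\begin{equation}
\label{eq:moments}
\E\xi^p=\pi(\bx)^{-p}|\bH|^{(1-p)/2}
\int K(\bw)^pf_\bY(\by-\bH^{1/2}\bw)\dd\bw,\qquad p=1,2.
\end{equation}

\emph{Variance.} As $f_\bY$ is bounded, and continuous at $\by$, the
integral tends to $f_\bY(\by)\int K^p$ by dominated convergence. Hence
$$
n|\bH|^{1/2}\Var\{\hat f_\bX(\bx;\bH)\}
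=|\bH|^{1/2}\{\E\xi^2-(\E\xi)^2\}\to R(K)\pi(\bx)^{-2}f_\bY(\by),
$$
which is \eqref{eq:var}, by \eqref{eq:change}.

\emph{Bias.} Since $\partial/\partial y_j=x_j\partial_j$ and $\pi/x_j$ is
free of $x_j$, every differentiable function $g$ of $\bx$ satisfies
\begin{equation}
\label{eq:key}
\frac{\partial}{\partial y_j}(\pi g)
=x_j\,\partial_j\Big(\frac{\pi}{x_j}\cdot x_jg\Big)=\pi\,L_jg.
\end{equation}
So the first and second partial derivatives of $f_\bY=\pi f_\bX$ are
$\pi L_jf_\bX$ and $\pi L_jL_kf_\bX$, and Taylor's theorem reads
$$
\frac{f_\bY(\by+\bz)}{\pi(\bx)}
=f_\bX(\bx)+\sum_jz_jL_jf_\bX(\bx)
+\tfrac12\sum_{j,k}z_jz_kL_jL_kf_\bX(\bx)+\|\bz\|^2\rho(\bz),
$$
where $\rho(\bz)\to0=\rho(\bzero)$ as $\bz\to\bzero$. The function $\rho$
is bounded on $\R^d$: near $\bzero$ by this limit, and elsewhere because
$\|\bz\|^2\rho(\bz)$ is a bounded function minus a quadratic polynomial.

Set $\bz=-\bH^{1/2}\bw$ and integrate against $K(\bw)$. By
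\eqref{eq:moments}, the left side becomes $\E\hat f_\bX(\bx;\bH)$. By
(A2), $z_j$ integrates to zero and $z_jz_k$ to $m_2(K)H_{jk}$. Since
$\|\bz\|^2\le\|\bw\|^2\tr\bH$, the last term contributes at most
$$
\tr\bH\int\|\bw\|^2K(\bw)\,|\rho(-\bH^{1/2}\bw)|\dd\bw=o(\tr\bH)
$$
in absolute value, again by dominated convergence. This proves
\eqref{eq:bias} with $B$ given by \eqref{eq:B}. Finally,
$$
L_jL_k=(1+x_j\partial_j)(1+x_k\partial_k)
=1+(x_j\partial_j+x_k\partial_k)+\delta_{jk}x_j\partial_j
+x_jx_k\partial_j\partial_k,
$$
where $\delta_{jk}$ is the Kronecker delta. Applied to $f_\bX$ and summed
against $H_{jk}$, these are the four terms of \eqref{eq:Bmatrix}, in
order.
\end{proof}

\end{document}
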